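# Limits of a Delsarte-Type Linear Program for Binary Constrained Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rameshwar and Kashyap extended Delsarte's linear program (LP) to error-correcting codes contained in a set $\mathcal A$ of constrained words, and proposed using it to obtain asymptotic bounds. We prove lower bounds on the optimum of this LP. For many constraints the LP *collapses*: at all distances up to a constant fraction of the blocklength, it returns $(1-o(1))|\mathcal A|$, asymptotically the trivial bound. For subblock constraints $\mathcal A=B^N$, with $B$ fixed and $|B|\ge2$, we show that this happens exactly when $B$ admits no signed tiling. Otherwise the LP improves exponentially on the trivial bound at every positive relative distance. We also prove collapse for the $(1,\infty)$ and all $(0,k)$ runlength-limited constraints. For every $(\ell,\infty)$ constraint, the LP is exponentially weaker than the generalized sphere packing bound at small relative distances. Finally, for every primitive constrained system of positive capacity, its exponent strictly exceeds the Marcus–Roth lower bound at all relative distances in $(0,1/2)$.

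## I. Introduction

Recording media and energy-harvesting receivers often accept only those words that belong to a prescribed set $\mathcal A\subseteq\{0,1\}^n$ (see [3]). When errors must also be corrected, the basic quantity is $A(n,d;\mathcal A)$, the largest size of a subset of $\mathcal A$ with minimum Hamming distance at least $d$.

Lower bounds of Gilbert–Varshamov type on this quantity are due to Kolesnik and Krachkovsky [4], Gu and Fuja [5], and Marcus and Roth [6]. Upper bounds follow from the generalized sphere packing method [8], [9], [10]. Rameshwar and Kashyap [1] introduced another upper bound, by adding to Delsarte's LP [2] the requirement that no difference occur more often in the code than in $\mathcal A$. They reported that it outperforms sphere packing at small blocklengths. They also suggested that its asymptotics might decide whether the Marcus–Roth bound is tight for some constrained system.

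In this paper, we ask how much this LP can prove. We first give a lower bound on its optimum that holds for every $\mathcal A$. It follows that the LP cannot match the Marcus–Roth bound for any primitive system of positive capacity, at any relative distance in $(0,1/2)$ (Corollary III.1).

Our main finding is that for many constraints the LP asymptotically ignores the minimum distance. For example, a single-error-correcting code with no two adjacent ones has $O(|\mathcal A|/n)$ words. We show that the LP returns $(1-o(1))|\mathcal A|$, and that it continues to do so up to distance $\delta_0n$, for some $\delta_0>0$.

For constraints imposed on subblocks of a fixed length, we characterize this collapse by a tiling condition on one subblock (Theorem III.2). If each subblock has length $L$ and weight $z$, with $1\le z\le L/2$, the LP collapses unless $z=1$ and $L$ is even. For constraints with memory we give a sufficient condition (Theorem III.3), which covers the $(1,\infty)$ and $(0,k)$ runlength-limited (RLL) constraints. The constants $\delta_0$ produced by these two theorems are small, but we also exhibit constraints that allow $\delta_0=0.1$.

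The closest earlier lower bounds concern the unconstrained LP. Samorodnitsky [11] showed that its exponent exceeds the Gilbert–Varshamov rate, and we use his result; see [12] for recent progress. Our tiling condition is a signed variant of the weak tilings of Lev and Matolcsi [13] and Kiss et al. [14]. Connections between tilings and Delsarte's problem for difference sets are known (see [15]). We are not aware of an earlier asymptotic analysis of the LP of [1].

Section II fixes notation and recalls the LP. Section III contains the general results, and Section IV applies them to the three families of constraints considered in [1]. Section V lists what remains open.

## II. Preliminaries

### A. Notation

We identify $\{0,1\}^n$ with $\mathbb F_2^n$. The Hamming weight is $w(\cdot)$, the $j$th unit vector is $e_j$, and $\mathbf 1_P$ is the indicator of a set or point $P$. Logarithms are to base 2, and $h$ is the binary entropy function. We put $V=\sum_{i<d}\binom ni$, so that $V\le2^{nh(\delta)}$ when $d\le\delta n$ and $\delta\le1/2$.

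### B. Constrained Sequences

A *subblock constraint* is a sequence of sets $\mathcal A_n=B^N$, where $B\subseteq\{0,1\}^L$ is fixed and $n=LN$.

For constraints with memory, let $G$ be a finite directed graph with edges labelled 0 or 1. We assume that edges leaving the same state have distinct labels, and that some power of the adjacency matrix is positive. The sets $\mathcal A_n$ of labels of length-$n$ paths from a fixed initial state form a *primitive system*. The system is *proper* if some binary word labels no path of $G$.

In both cases, the capacity is $\kappa=\lim\frac1n\log|\mathcal A_n|$. We often drop the subscript $n$.

### C. Fourier Expansions and the Linear Program

Every $f:\{0,1\}^n\to\mathbb R$ has an expansion $f=\sum_s\widehat f(s)\chi_s$, where $\chi_s(x)=(-1)^{s\cdot x}$. Plancherel's identity reads $\sum_xf(x)g(x)=2^n\sum_s\widehat f(s)\widehat g(s)$. We use the convolution $(f*g)(x)=\sum_yf(y)g(x+y)$, whose transform is $2^n\widehat f\,\widehat g$. The *mass* of $f$ is $\sum_xf(x)$.

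We call $f$ *admissible* if $f\ge0$ and $\widehat f\ge0$. Such a function satisfies $f(x)\le f(0)$. Nonnegative combinations, pointwise products and tensor products preserve admissibility. The function $r_{\mathcal A}=\mathbf 1_{\mathcal A}*\mathbf 1_{\mathcal A}$ is admissible. It has support $\mathcal A+\mathcal A$, mass $|\mathcal A|^2$, and value $|\mathcal A|$ at the origin.

Delsarte's bound $D(n,d)$ is the largest mass of an admissible $f$ with $f(0)=1$ that vanishes on weights $1,\dots,d-1$. By the Gilbert–Varshamov bound, $D(n,d)\ge2^n/V$. We also use the following stronger estimate.

**Theorem II.1** (Samorodnitsky [11]). *For $0<\delta<1/2$,*
$$\liminf_{n\to\infty}\frac{\log D(n,\lfloor\delta n\rfloor)}n\ \ge\ R_S(\delta):=\frac{1-h(\delta)+h\big(\tfrac12-\sqrt{\delta(1-\delta)}\big)}2\ >\ 1-h(\delta).$$

The LP of [1] maximizes the mass of $f$ subject to

- (D1) $f\ge0$;
- (D2) $\widehat f\ge0$;
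- (D3) $f(x)=0$ for $1\le w(x)\le d-1$;
- (D4) $f(0)\le D(n,d)$;
- (D5) $f\le r_{\mathcal A}$.

We write $\mathsf{LP}(n,d;\mathcal A)$ for the **square root** of its optimum. It is shown in [1] that
$$A(n,d;\mathcal A)\le\mathsf{LP}(n,d;\mathcal A)\le|\mathcal A|.$$
The exponent of this bound is $R_{\mathsf{LP}}(\delta)=\limsup\frac1n\log\mathsf{LP}(n,\lfloor\delta n\rfloor;\mathcal A_n)$.

**Definition II.1.** The LP *collapses* for $(\mathcal A_n)$ if there are $\delta_0,c>0$ such that, for all large $n$ and all $d\le\delta_0n$,
$$\mathsf{LP}(n,d;\mathcal A_n)\ge(1-2^{-cn})\,|\mathcal A_n|.$$

Collapse is a failure of the bound. When $\kappa>0$, deleting the last $d-1$ symbols of each codeword shows that $A(n,\lfloor\delta n\rfloor;\mathcal A_n)$ is exponentially smaller than $|\mathcal A_n|$ for every $\delta>0$.

## III. Main Results

### A. A Lower Bound for Arbitrary Constraints

We start with a standard way to enforce (D3). Given $g$, let $g^\flat$ be obtained by moving all the mass on weights below $d$ to the origin:
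$$g^\flat=g+\sum_{w(x)<d}g(x)\,(\mathbf 1_0-\mathbf 1_x).$$

**Lemma III.1.** *If $g$ is admissible, then $g^\flat$ is admissible, satisfies (D3), and has the same mass as $g$. Further, $g^\flat(0)\le Vg(0)$, and $g^\flat\le g$ away from the origin.*

*Proof.* The transform of $\mathbf 1_0-\mathbf 1_x$ is $2^{-n}(1-\chi_s(x))\ge0$. The other claims follow from the definition and from $g\le g(0)$. ∎

**Theorem III.1.** *Let $\mathcal A'\subseteq\mathcal A$ be nonempty, and let $P$ be the number of ordered pairs in $\mathcal A'\times\mathcal A'$ at distance less than $d$. Then*
$$\mathsf{LP}(n,d;\mathcal A)^2\ \ge\ \min\{|\mathcal A'|,D(n,d)\}\cdot\max\left\{\frac{|\mathcal A'|\,D(n,d)}{2^n},\ \frac{|\mathcal A'|^2}P\right\}.$$

*Proof.* Let $M$ denote the minimum, and put $r=r_{\mathcal A'}\le r_{\mathcal A}$. If $g$ is optimal for Delsarte's LP, then $0\le g\le1$, so $Mgr/|\mathcal A'|$ is feasible. Keeping only the term $s=0$ in Plancherel's identity gives $\sum_xg(x)r(x)\ge D(n,d)|\mathcal A'|^2/2^n$. This proves the first bound.

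For the second, note that $r^\flat(0)=P\ge M$. Hence $Mr^\flat/P$ is feasible, and its mass is $M|\mathcal A'|^2/P$. ∎

We now compare the LP with the Marcus–Roth bound [6], in the form recalled in [7, Sec. IV]. Let $\mathcal A_n(p)$ consist of the words of $\mathcal A_n$ of weight $\lfloor pn\rfloor$, and define
$$S(p)=\limsup\tfrac1n\log|\mathcal A_n(p)|,\qquad \Lambda(\xi,y)=\limsup\tfrac1n\log\sum_{u,v\in\mathcal A_n}\xi^{w(u)+w(v)}y^{w(u+v)},$$
$$T(p,\delta)=\inf_{\xi>0,\ 0<y\le1}\{\Lambda(\xi,y)-2p\log\xi-\delta\log y\}.$$
The bound states that the rate $R_{MR}(\delta)=\sup_p\{2S(p)-T(p,\delta)\}$ is achievable, where $p$ ranges over values with $S(p)\ge0$.

**Corollary III.1.** *For every primitive system with $\kappa>0$ and every $0<\delta<1/2$, we have $R_{\mathsf{LP}}(\delta)>R_{MR}(\delta)$.*

*Proof.* Fix $p$, and write $S=S(p)$, $T=T(p,\delta)$ and $\rho=2S-T$. By the Chernoff bound, $\mathcal A_n(p)$ has at most $2^{nT+o(n)}$ pairs at distance below $\delta n$. Theorems II.1 and III.1 therefore give
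$$2R_{\mathsf{LP}}(\delta)\ge\rho+\min\{S,R_S(\delta)\}.\tag{1}$$

Put $E=\Lambda(\xi,y)-2p\log\xi$. The terms with $u=v$ show that $E\ge S$. The function $y^{w(x)}$ has nonnegative Fourier coefficients, and its coefficient at $0$ is $((1+y)/2)^n$. Keeping only that coefficient gives
$$E\ge2S+\log\tfrac{1+y}2\ge2S+\tfrac12\log y.\tag{2}$$
Since $\log(1+y)-\delta\log y\ge h(\delta)$, the first inequality in (2) yields $\rho\le1-h(\delta)$. Averaging $E\ge S$ and (2) with weights $1-2\delta$ and $2\delta$ yields $T\ge(1+2\delta)S$, that is, $\rho\le(1-2\delta)S$.

If $R_{MR}>0$, taking the supremum in (1) gives
$$2R_{\mathsf{LP}}\ge R_{MR}+\min\{R_{MR}/(1-2\delta),\,R_S\}>2R_{MR},$$
because $R_{MR}\le1-h(\delta)<R_S$. Otherwise, Theorem III.1 with $\mathcal A'=\mathcal A$ gives $2R_{\mathsf{LP}}\ge\min\{\kappa,R_S\}>0$. ∎

### B. Feasible Solutions from Mixtures

The solutions above lose mass because they scale $r_{\mathcal A}$ down. To avoid this loss, we write $r_{\mathcal A}$ as an average of admissible functions of equal mass. Its value at the origin may then come almost entirely from a few rare components. Discarding those components costs little mass and leaves room to apply Lemma III.1.

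**Lemma III.2.** *Suppose that $r_{\mathcal A}=\mathbb E\,g_U$, where $U$ takes finitely many values and every $g_U$ is admissible with mass $|\mathcal A|^2$. Then*
$$\mathsf{LP}(n,d;\mathcal A)^2\ge|\mathcal A|^2\,\Pr\big[g_U(0)\le|\mathcal A|/V\big].\tag{3}$$
*In particular, the LP collapses if, for some $\alpha>0$ and all large $n$, there is such a mixture with*
$$\mathbb E\sqrt{g_U(0)/|\mathcal A|}\le2^{-\alpha n}.\tag{4}$$

*Proof.* Let $\mathcal E$ be the event in (3), and let $\pi$ be its probability, which we may assume is positive. Put $g=\mathbb E[g_U\mathbf 1_{\mathcal E}]$. This function is admissible, is at most $r_{\mathcal A}$, and has mass $\pi|\mathcal A|^2$. By Lemma III.1, $f=g^\flat$ has $f(0)\le\pi|\mathcal A|$ and satisfies (D1)–(D3) and (D5).

On $\mathcal E$ we have $|\mathcal A|^2\le2^ng_U(0)\le2^n|\mathcal A|/V$. Thus $|\mathcal A|\le2^n/V\le D(n,d)$, which gives (D4) and proves (3).

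Under (4), Markov's inequality gives $1-\pi\le\sqrt V\,2^{-\alpha n}$. It suffices to choose $\delta_0\in(0,1/2)$ with $h(\delta_0)\le\alpha$. ∎

*Remark.* A solution arising from an actual code also satisfies $\sum_xf(x)=f(0)^2$. Imposing this identity does not prevent the collapse, since our solution remains feasible, with $f(0)\le|\mathcal A|$, as $f(0)$ is increased or $f$ is scaled down. Indeed, raise $f(0)$ to $|\mathcal A|$, and let $\pi'|\mathcal A|^2$ be the resulting mass, where $\pi\le\pi'\le1$. Then $\pi'f$ satisfies the identity, with value $\pi'|\mathcal A|$ at the origin.

### C. A Dichotomy for Subblock Constraints

**Definition III.1.** A set $B\subseteq\{0,1\}^L$ is a *signed tile* if there is a function $\nu:\{0,1\}^L\to\mathbb R$ with
$$\nu(0)=1,\qquad\nu=0\ \text{ on }(B+B)\setminus\{0\},\qquad\mathbf 1_B*\nu\equiv1.$$

In words, the indicator of the complement of $B$ is a real linear combination of indicators of translates of $B$ that are disjoint from $B$. Every set that tiles $\{0,1\}^L$ by translations is a signed tile. The condition can be tested by solving one linear system.

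**Theorem III.2.** *Fix $B\subseteq\{0,1\}^L$ with $|B|\ge2$, and let $\mathcal A=B^N$ and $n=LN$.*

1. *If $B$ is not a signed tile, then the LP collapses.*
2. *If $B$ is a signed tile, then there is $K=K(B)\ge1$ such that, for all $N$ and all $1\le d\le n$,*
$$\mathsf{LP}(n,d;\mathcal A)^2\le3\,|\mathcal A|^2\exp\left(-\frac d{36L}\Big(\frac d{9n}\Big)^{8K}\right).$$
*In particular, $R_{\mathsf{LP}}(\delta)<\kappa$ for every $0<\delta\le1$.*

In the proof we write $b=|B|$ and $\Delta=B+B$. The subblocks of $x$ are $x_1,\dots,x_N$, so that $r_{\mathcal A}(x)=\prod_ir_B(x_i)$.

*Proof of part 1.* By assumption, $1-\mathbf 1_B$ is not in the span of the functions $\mathbf 1_{B+x}$ with $x\notin\Delta$. Hence some $\varphi$ is orthogonal to all these functions but not to $1-\mathbf 1_B$. The function $\mathbf 1_B$ is orthogonal both to them and to $1-\mathbf 1_B$. After subtracting a multiple of $\mathbf 1_B$, we may therefore assume that $\varphi$ has mass zero.

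Put $\eta=\varphi*\mathbf 1_B$. Then $\eta$ has mass zero and vanishes outside $\Delta$, the support of $r_B$. Its transform vanishes wherever $\widehat{r_B}$ does. Moreover,
$$\eta(0)=\sum_{x\in B}\varphi(x)=-\sum_{x\notin B}\varphi(x)\ne0.$$
Rescaling $\varphi$, we can arrange that $|\eta|\le r_B$, $|\widehat\eta|\le\widehat{r_B}$, and $\eta(0)=\gamma b$ with $0<\gamma\le1$. Both functions $r_B\pm\eta$ are then admissible with mass $b^2$.

For a uniformly random $\sigma\in\{-1,1\}^N$, let $g_\sigma(x)=\prod_i(r_B+\sigma_i\eta)(x_i)$. These functions are admissible, have mass $|\mathcal A|^2$, and average to $r_{\mathcal A}$. Also,
$$\mathbb E\sqrt{g_\sigma(0)/|\mathcal A|}=\left(\frac{\sqrt{1+\gamma}+\sqrt{1-\gamma}}2\right)^N.$$
The base is less than 1, so Lemma III.2 applies. ∎

*Proof of part 2.* Let $f$ be feasible. We attach to $f$ a polynomial, one of whose values is the normalized mass of $f$. The tiling bounds this polynomial on a complex region, and (D3) makes it small on a disc. The classical three-circles argument then carries the smallness to the value we need.

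*Step 1: the polynomial.* For $z\in\mathbb C$, define $W_z=1-z+zb\,\mathbf 1_0$ on $\{0,1\}^L$, and put
$$F(z)=b^{-2N}\sum_xf(x)\prod_{i=1}^NW_z(x_i).$$
Then $F(0)$ is the mass of $f$ divided by $|\mathcal A|^2$. Note that $\sum_xr_B(x)W_z(x)=b^2$ for all $z$, and that $\widehat{W_a}\ge0$ for $a\in[0,1]$.

*Step 2: a bound from the tiling.* Let $u=b\nu-1$. Since $\mathbf 1_B*u=0$, the supports of $\widehat u$ and $\widehat{r_B}$ are disjoint. Set
$$\bar u=\sum_s|\widehat u(s)|\chi_s,\qquad K=\sum_s|\widehat u(s)|\ge u(0)\ge1.$$
Then $|\bar u|\le K$ and $\sum_xr_B(x)\bar u(x)=0$.

Take $a\in[0,1)$ and $\zeta\in\mathbb C$ with $|\zeta|\le(1-a)/K$. On $\Delta$ we have $W_{a+\zeta}=W_a+\zeta u$, and $f$ is supported on $\Delta^N$. By Plancherel's identity and (D2),
$$\begin{aligned}b^{2N}|F(a+\zeta)|&=2^n\Big|\sum_s\widehat f(s)\prod_i\big(\widehat{W_a}(s_i)+\zeta\widehat u(s_i)\big)\Big|\\&\le2^n\sum_s\widehat f(s)\prod_i\big(\widehat{W_a}(s_i)+|\zeta|\,|\widehat u(s_i)|\big)\\&=\sum_xf(x)\prod_i\big(W_a+|\zeta|\bar u\big)(x_i).\end{aligned}$$
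Each factor in the last product is nonnegative, since $W_a\ge1-a$. By (D5) we may replace $f$ by $r_{\mathcal A}$, and the sum then equals $b^{2N}$. Hence $|F(a+\zeta)|\le1$.

Put $y_*=1-1/b$, and define the polynomial $Q$ by $Q((1-z)y_*)=F(z)$. We have shown that
$$|Q(y)|\le1\quad\text{whenever }|y-t|\le t/K\text{ for some }t\in(0,y_*].\tag{5}$$

*Step 3: a bound from the distance.* The sum of $r_{\mathcal A}$ over words with exactly $k$ nonzero subblocks is $\binom Nk(b^2-b)^kb^{N-k}$. The corresponding sum of $f$ is a fraction $\psi_k\in[0,1]$ of this number. Therefore
$$Q(y)=\sum_{k=0}^N\psi_k\binom Nky^k(1-y)^{N-k}.$$
By (D3), $\psi_k=0$ for $0<k<m:=\lceil d/L\rceil$. Let $t_0=m/(9N)$. If $|y-t_0|\le t_0/2$, then $|1-y|\le1-t_0/2$ and $|y|\le m/(6N)$. Using $\binom Nk\le(eN/k)^k$, we get
$$|Q(y)|\le e^{-m/18}+\sum_{k\ge m}(e/6)^k\le3e^{-m/18}.\tag{6}$$

*Step 4: propagation.* Let $t_{j+1}=\min\{(1+\frac1{8K})t_j,\,y_*\}$, and let $\mu_j$ be the maximum of $|Q|$ on the disc $|y-t_j|\le t_j/(4K)$. By (5) and Hadamard's three-circles theorem, $|Q|\le\sqrt{\mu_j}$ on the disc $|y-t_j|\le t_j/(2K)$. This disc contains the one defining $\mu_{j+1}$, because $\frac18+\frac98\cdot\frac14<\frac12$. Thus $\mu_{j+1}\le\sqrt{\mu_j}$.

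Since $\log(1+\frac1{8K})\ge\frac1{8K}$, we have $t_J=y_*$ for some $J\le8K\log(1/t_0)+1$. Together with (6), this gives
$$F(0)=Q(y_*)\le\mu_0^{2^{-J}}\le3\exp\big(-m\,t_0^{8K}/36\big).$$
The claim follows from $m\ge d/L$ and $t_0\ge d/(9n)$. ∎

When the differences of $B$ are spread nearly uniformly, the collapse persists almost up to the Gilbert–Varshamov distance at rate $\kappa$.

**Proposition III.1.** *Let $\kappa=\frac1L\log|B|$, and suppose that $r_B\ge\beta|B|^22^{-L}$ everywhere, where $\kappa<\beta<1$. Then the LP collapses for $B^N$, with any $\delta_0\in(0,1/2)$ such that $h(\delta_0)<\beta-\kappa$.*

*Proof.* Write $r_B=\beta g_1+(1-\beta)g_0$, where $g_1\equiv|B|^22^{-L}$. Both $g_0$ and $g_1$ are admissible with mass $|B|^2$, so $g_0(0)\le|B|^2$. Take independent $U_i\sim\mathrm{Ber}(\beta)$, and let $g_U(x)=\prod_ig_{U_i}(x_i)$. Then $g_U(0)\le|\mathcal A|^22^{-L\sum_iU_i}$.

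The event in (3) therefore holds whenever $\sum_iU_i\ge(\kappa+h(\delta_0))N$. By Hoeffding's inequality, this fails with exponentially small probability. ∎

*Remark.* Fix $\kappa_0\in(1/2,1)$, and put each word in $B$ independently with probability $q=2^{-(1-\kappa_0)L}$. For $x\ne0$, the variable $r_B(x)/2$ is binomial with mean $2^{L-1}q^2$, which is exponentially large in $L$. The Chernoff and union bounds show that, with high probability as $L\to\infty$, we have $\kappa=\kappa_0+o(1)$ and may take $\beta=1-o(1)$.

The choice $\kappa_0=0.52$ thus gives constraints with $R_{\mathsf{LP}}(0.1)=\kappa$. Their true rate at $\delta=0.1$ is at most $0.8\kappa$. To see this, fix all but $\lfloor2d/L\rfloor$ subblocks and apply Plotkin's bound, which gives $A(n,d;B^N)\le4d\,|B|^{N-\lfloor2d/L\rfloor}$.

### D. Constraints with Memory

For a general primitive system, $r_{\mathcal A}$ is a product of matrices rather than of numbers. The following condition lets us perturb the factors independently.

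**Definition III.2.** The graph $G$ is *flexible* if there are integers $1\le j\le L$ with the following property. For any two paths of length $L$, with labels $y$ and $y'$, there are two paths of length $L$ that have the same respective initial states, the same terminal states up to order, and labels summing to $y+y'+e_j$.

**Theorem III.3.** *The LP collapses for every proper primitive system whose graph is flexible.*

*Proof.* Flexibility is preserved when the window of length $L$ is extended on either side. We keep the added edges, exchanging the two final segments if necessary. So we may take $j$ and $L-j$ to be as large as we like.

Take a shortest word that labels no path. Flipping its last bit gives a word that does label a path. By primitivity, for large $j$ and $L-j$, any two states are joined by a path of length $L$ whose label $y$ contains this latter word ending at position $j$. Then $y+e_j$ labels no path.

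Let $N=\lfloor n/L\rfloor$, and let $v_i$ be the unit vector at position $(i-1)L+j$. Choose a uniform word of $\mathcal A$, or equivalently a uniform path, and condition on its states at times $L,2L,\dots,NL$. The $N$ windows are then independent, each uniform over at most $2^L$ paths. In each window, at least one of these paths becomes illegal when its $j$th bit is flipped. Hence
$$r_{\mathcal A}\Big(\sum_{i\in I}v_i\Big)\le(1-2^{-L})^{|I|}\,|\mathcal A|\qquad\text{for all }I\subseteq\{1,\dots,N\}.\tag{7}$$

For a word $x$, let $M_x$ be the matrix, indexed by ordered pairs of states, that counts pairs of paths whose labels sum to $x$. As in [6], we identify a pair of states with its reverse. Let $\Pi$ be the average of the identity and the permutation matrix that reverses pairs, and put $\bar M_x=M_x\Pi$. The matrix $\Pi$ commutes with every $M_x$ and fixes the all-ones vector $\mathbf 1$. Splitting $x$ into windows $x_1,\dots,x_N$ and a remainder $x'$, we obtain
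$$r_{\mathcal A}(x)=\mathbf e^{\mathsf T}\bar M_{x_1}\cdots\bar M_{x_N}M_{x'}\mathbf 1,\tag{8}$$
where $\mathbf e$ indicates the initial pair of states.

For $x\in\{0,1\}^L$, the nonzero entries of $\bar M_x$ lie in $[1/2,2^L]$. By flexibility, $\bar M_x$ and $\bar M_{x+e_j}$ have the same support. With $\tau=2^{-L-1}$, it follows that
$$\tau\,|\bar M_x-\bar M_{x+e_j}|\le\bar M_x\quad\text{entrywise}.\tag{9}$$

For $t\in[-\tau,\tau]^N$, let $g_t$ be the convolution of $r_{\mathcal A}$ with all $N$ functions $(1+t_i)\mathbf 1_0-t_i\mathbf 1_{v_i}$. This replaces the $i$th matrix in (8) by $\bar M_{x_i}+t_i(\bar M_{x_i}-\bar M_{x_i+e_j})$, so $g_t\ge0$ by (9). Further,
$$\widehat{g_t}(s)=\widehat{r_{\mathcal A}}(s)\prod_i\big(1+t_i(1-\chi_s(v_i))\big)\ge0.$$
Thus $g_t$ is admissible with mass $|\mathcal A|^2$. It is affine in each $t_i$, so $\mathbb E\,g_{\tau\sigma}=r_{\mathcal A}$ for a uniform $\sigma\in\{-1,1\}^N$.

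It remains to verify (4). Put $\lambda=\tau^2$ and $Y=\prod_i(1-\lambda\sigma_i)$. Under the distribution with density $Y$, the $\sigma_i$ are independent with mean $-\lambda$. By (7),
$$\mathbb E[Yg_{\tau\sigma}(0)]=\sum_I(\lambda\tau)^{|I|}(1-\lambda\tau)^{N-|I|}\,r_{\mathcal A}\Big(\sum_{i\in I}v_i\Big)\le|\mathcal A|\,(1-\lambda\tau2^{-L})^N.$$
Here $\lambda\tau2^{-L}=2\lambda^2$. Since $\mathbb E\,Y^{-1}=(1-\lambda^2)^{-N}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{g_{\tau\sigma}(0)/|\mathcal A|}\le\left(\frac{1-2\lambda^2}{1-\lambda^2}\right)^{N/2}\le(1-\lambda^2)^{N/2}.$$
Lemma III.2 completes the proof. ∎

## IV. Examples

We now turn to specific constraints. For comparison, recall that the generalized sphere packing bound [8], [9] is the least mass of a function $\omega\ge0$ whose sum over every ball of radius $t=\lfloor(d-1)/2\rfloor$ centred in $\mathcal A$ is at least 1.

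### A. 2-Charge Constraint

For $n=2m+1$, this constraint is defined by $x_1=0$ and $x_{2i}+x_{2i+1}=1$ for $1\le i\le m$. Here the LP can be solved exactly.

**Proposition IV.1.** *For the 2-charge constraint, with $n=2m+1$ and $1\le d\le2m$,*
$$\mathsf{LP}(n,d;\mathcal A)^2=\min\{2^m,D(n,d)\}\cdot D(m,\lceil d/2\rceil).$$

*Proof.* The set $\mathcal A$ is a coset of the subspace $H=\{(0,y_1,y_1,\dots,y_m,y_m)\}$, so $r_{\mathcal A}=2^m\mathbf 1_H$. A function supported on $H$ is admissible exactly when it is admissible as a function of $y\in\{0,1\}^m$. In these coordinates, (D3) excludes the weights $1,\dots,\lceil d/2\rceil-1$. Since $f\le f(0)$, the remaining conditions say only that $f(0)\le\min\{2^m,D(n,d)\}$. ∎

For $(n,d)=(13,5)$, the formula gives $\sqrt{64\cdot8}\approx22.627$, in agreement with [1, Table II]. The choice $\omega=\frac17\mathbf 1_{\mathcal A}$ shows that the sphere packing bound, as defined above, is at most $64/7$. We have not been able to reproduce the value 64 listed for it in that table.

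### B. Constant Subblock Composition Constraint

We first record two obstructions to signed tiling.

**Lemma IV.1.** *A set $B$ with $|B|\ge2$ is not a signed tile if $|B|$ is odd, or if $v+B\subseteq B+B$ for some $v\notin B$.*

*Proof.* If $|B|$ is odd, then $\widehat{\mathbf 1_B}$ has no zeros. The equation $\mathbf 1_B*\nu\equiv1$ then forces $\nu\equiv1/|B|$, contradicting $\nu(0)=1$. In the second case, $\nu$ vanishes on $v+B$, so $(\mathbf 1_B*\nu)(v)=0$. ∎

For instance, the LP collapses whenever $2^{L-1}<|B|<2^L$, because then $B+B=\{0,1\}^L$.

Now let $B$ consist of the words of length $L$ and weight $z$. Complementation does not change $r_B$, so we may assume $z\le L/2$.

**Corollary IV.1.** *Fix $L$ and $1\le z\le L/2$, and let the number of subblocks grow. The LP collapses if and only if $z\ge2$ or $L$ is odd.*

*Proof.* The set $B+B$ consists of the words of even weight at most $2z$. If $z\ge2$, apply Lemma IV.1 with any $v$ of weight $z-2$. If $z=1$ and $L$ is odd, then $|B|$ is odd.

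If $z=1$ and $L$ is even, let $\bar\chi$ be the average of $\chi_s$ over all $s$ of weight $L/2$. Then $\mathbf 1_B*\bar\chi=0$, and $\bar\chi=-1/(L-1)$ on words of weight 2. Hence $\nu=(1+(L-1)\bar\chi)/L$ shows that $B$ is a signed tile. Theorem III.2 now decides all cases. ∎

### C. Runlength-Limited Constraints

The $(0,k)$-RLL constraint forbids $k+1$ consecutive zeros. The $(\ell,\infty)$-RLL constraint requires at least $\ell$ zeros between successive ones.

**Corollary IV.2.** *The LP collapses for the $(1,\infty)$-RLL constraint and for every $(0,k)$-RLL constraint with $k\ge1$.*

*Proof.* After complementation, it suffices to treat words with no $k+1$ consecutive ones. The case $k=1$ is also the $(1,\infty)$ constraint. We use the graph whose state is the length of the current run of ones. This is a proper primitive system, and the terminal state of a path is determined by its last $k$ labels. We show that it is flexible with $L=k+5$ and $j=3$.

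Given two labels $y$ and $y'$, put $x=y+y'+e_3$. If both have a one at position 1, replace both ones by zeros, and do the same at position 5. This preserves legality, the sum, and the terminal states. Now one of the two words starts with 0. Also, one of the two tails, on positions $5,\dots,L$, starts with 0.

Replace the word that starts with 0 by $(0,x_2,0,x_4)$, followed by the tail that starts with 0. Replace the other word by $(x_1,0,x_3,0)$, followed by the other tail. Each new word is legal from the corresponding initial state. Their sum is $x$, and their terminal states are unchanged up to order. Theorem III.3 applies. ∎

For $\ell\ge2$, the sum of two $(\ell,\infty)$-RLL words never contains $111$, and the argument above is unavailable. Theorem III.1 still shows that, as $\delta\to0$, the LP detects at most about half of the rate loss detected by sphere packing.

**Corollary IV.3.** *Fix $\ell\ge1$, and let $R_{SP}(\delta)$ be the upper exponential growth rate of the generalized sphere packing bound for the $(\ell,\infty)$-RLL constraint at $d=\lfloor\delta n\rfloor$. As $\delta\to0$,*
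$$R_{\mathsf{LP}}(\delta)\ge\kappa-\tfrac14\delta\log\tfrac1\delta-O(\delta),\qquad R_{SP}(\delta)\le\kappa-\tfrac12\delta\log\tfrac1\delta+O(\delta).$$
*In particular, $R_{SP}(\delta)<R_{\mathsf{LP}}(\delta)$ for all sufficiently small $\delta>0$.*

*Proof.* We have $0<\kappa<1$ and $1-R_S(\delta)=\frac12\delta\log\frac1\delta+O(\delta)$. For small $\delta$, then, $R_S(\delta)>\kappa$. Theorem III.1 with $\mathcal A'=\mathcal A$ gives $R_{\mathsf{LP}}\ge\kappa-\frac12(1-R_S)$, which is the first claim.

For the second, choose $\gamma\in(0,1/2)$ with $h(\gamma)\le\kappa/2$, and let $\delta<\gamma$. Deleting ones preserves the constraint. So every word of $\mathcal A$ of weight at least $\gamma n$ has at least $\binom{\lceil\gamma n\rceil}t$ words of $\mathcal A$ within distance $t$.

Let $\omega$ equal 1 on the words of $\mathcal A$ of weight below $\gamma n$, equal $\binom{\lceil\gamma n\rceil}t^{-1}$ on the rest of $\mathcal A$, and vanish elsewhere. This function is feasible, and its mass has exponent at most $\max\{\kappa/2,\ \kappa-\gamma h(\delta/(2\gamma))\}$. Expanding at $\delta=0$ finishes the proof. ∎

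## V. Conclusion

We have shown that the LP of [1] cannot establish the tightness of the Marcus–Roth bound for a primitive system of positive capacity at any relative distance in $(0,1/2)$. For several standard constraints, it is asymptotically trivial up to a linear distance. For subblocks of a fixed length, a signed tiling condition separates collapse from exponential improvement. Since our lower bounds come from feasible solutions, no choice of dual solution can overcome them.

Several questions remain. We have not decided whether the LP collapses for $(\ell,\infty)$-RLL constraints with $\ell\ge2$, or for a fixed number of subblocks of growing length. We also do not know the largest valid $\delta_0$ for the RLL constraints of Corollary IV.2. It would be interesting to extend the dichotomy of Theorem III.2 to all primitive systems.
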